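# Keeping the Buffer: Achieving the Parametric Rate for Nonconvex Stationary Points by Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed to find an $\epsilon$-stationary point of a smooth nonconvex population risk on $\mathbb R^d$? One-pass methods use $\epsilon^{-4}$ samples, or $\epsilon^{-3}$ when every loss is smooth. Uniform convergence uses $d\epsilon^{-2}$, and the classical lower bound is $\epsilon^{-2}$. We show that, for Lipschitz losses, the dimension need not multiply the $\epsilon^{-2}$ term. Smooth losses need only $\tilde{\mathcal O}(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ samples. If only the risk is smooth, $\tilde{\mathcal O}(\epsilon^{-2}+\min\{d\epsilon^{-1},\sqrt d\,\epsilon^{-2}\})$ samples suffice. Hence the minimax rate with $n$ samples is $\tilde\Theta(n^{-1/2})$ whenever $d\le\sqrt n$, and reuse beats the one-pass rates whenever $d\ll n$. Our method pairs a normalized-gradient actor with a critic that keeps logarithmically many replay buffers and reweights them when they disagree.

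## 1 Introduction

Nonconvex models are usually trained by revisiting the same data many times. Theory offers two standard ways to control the population gradient. We can draw fresh samples at every step and pay for the number of steps, or require accuracy at every parameter and pay for the dimension. For convex losses neither cost is necessary, and $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice (Foster et al., 2019). The nonconvex problem has a gap between upper and lower bounds, noted for example by Arora et al. (2023). Oracle lower bounds do not close it, because they count gradient evaluations.

Our starting point is an idea from the actor-critic analysis of Gaur et al. (2024). Their actor takes normalized steps, so its progress depends only on the size of the critic's error, whatever its bias. Their critic is fitted by replaying a stored buffer, which costs no new samples. They discard the buffer after each actor step. An actor that tolerates bias, however, leaves room for a critic that keeps its data throughout. This suggests the following question.

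*Can sample reuse find nonconvex stationary points at the parametric rate, without the dimension factor of uniform convergence?*

**Table 1.** Samples needed for an $\epsilon$-stationary point, omitting logarithms and problem constants.

| Reference | Smoothness of | Reuses samples | Optimal for all $d\le1/\epsilon$ | Sample complexity |
|---|---|:-:|:-:|---|
| Ghadimi & Lan (2013) | risk | ✗ | ✗ | $\epsilon^{-4}$ |
| Fang et al. (2018) | losses | ✗ | ✗ | $\epsilon^{-3}$ |
| Mei et al. (2018); Foster et al. (2018) | losses | ✓ | ✗ | $d\epsilon^{-2}$ |
| **This work** | risk | ✓ | ✓ | $\epsilon^{-2}+\min\{d\epsilon^{-1},\sqrt d\,\epsilon^{-2}\}$ |
| **This work** | losses | ✓ | ✓ | $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$ |

The answer is yes up to dimension $1/\epsilon$. Our contributions are the following.

- We determine the sample complexity, up to logarithms, for all $d\le1/\epsilon$. At $d=1/\epsilon$, the best earlier bound in Table 1 is $\epsilon^{-3}$ and ours is $\epsilon^{-2}$. The improvement persists until the dimension reaches the sample size.
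- We construct a critic that estimates $k$ adaptively chosen means to accuracy $\xi$ from $\tilde{\mathcal O}(\xi^{-2}+\sqrt k/\xi)$ samples. If the procedure choosing them has $D$ bits of state, $\tilde{\mathcal O}(\xi^{-2}+D/\xi)$ samples suffice.
- We derive improved bounds for the last iterate under gradient domination and for differentially private stationary points.

## 2 Related Works

**Oracle Complexity.** Arjevani et al. (2023) prove that $\epsilon^{-4}$ stochastic gradient calls are necessary in high dimension, and $\epsilon^{-3}$ under mean-squared smoothness. Chen et al. (2026) prove lower bounds on calls that allow saved samples to be queried again. Our algorithm makes many calls per sample, so these bounds do not limit its sample size.

**Sample Reuse in Optimization.** Mei et al. (2018) and Foster et al. (2018) study uniform convergence of gradients. Zhou et al. (2020) control reuse through differential privacy. Arora et al. (2023) give private rates for empirical and population stationarity. From Arora et al. and Fang et al. (2018) we borrow the estimation of gradients by differences arranged in a binary tree. The analysis of normalized steps with inexact gradients goes back at least to Cutkosky & Mehta (2020).

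**Adaptive Data Analysis.** Answering $k$ adaptive mean queries takes $\tilde{\mathcal O}(\sqrt k/\xi^2)$ samples (Bassily et al., 2016), while fingerprinting gives a lower bound of order $\sqrt k/\xi$ (Steinke & Ullman, 2015). Description-length arguments give $\tilde{\mathcal O}(D/\xi^2)$ (Dwork et al., 2015). Inserting these upper bounds into our actor would not improve on the earlier rows of Table 1. Nissim et al. (2018) show that $\sqrt k/\xi^2$ is necessary for mechanisms that prevent overfitting altogether. Our critic allows its buffers to be overfitted and then corrects them.

**Reweighting and Holdouts.** The closest precursors of our critic are the reusable holdout (Dwork et al., 2015), private multiplicative weights (Hardt & Rothblum, 2010), and its variant that reweights a public sample (Liu et al., 2021). Charging only for tests that fire is the sparse-vector principle; see Cohen & Lyu (2023). To our knowledge, the chain of mutually correcting buffers and its potential function are new.

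## 3 Problem Formulation

Let $P$ be an unknown distribution on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss with finite risk
$$F(x)=\mathbb E_{z\sim P}f(x,z).$$
The learner receives $n$ independent samples and may evaluate their gradients as often as it likes. It must output $x$ with $\|\nabla F(x)\|\le\epsilon$, in the Euclidean norm.

A *query* is a measurable function $q:\mathcal Z\to[-1,1]$, with mean $Pq$. An *analyst* is a deterministic procedure whose state determines its next query, and whose next state is determined by its current state and the answer. The analyst may depend on $P$, but it learns about the critic's samples only through the answers.

The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the problem parameters and the inverse failure probability.

## 4 Actor Critic Algorithm

The actor uses step length $\eta=\epsilon/(4L)$ and horizon $T=\lceil22L\Delta/\epsilon^2\rceil$, with $L$ and $\Delta$ as in Section 5.1.

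> **Algorithm 1: Normalized actor**
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Obtain an estimate $v_t$ of $\nabla F(x_t)$ through queries to the critic, as specified in Appendix C.
> 2. If $\|v_t\|\le7\epsilon/8$, stop and output $x_t$.
> 3. Let $x_{t+1}$ be a point of the lattice $\frac{\eta}{4\sqrt d}\mathbb Z^d$ nearest to $x_t-\eta v_t/\|v_t\|$.
>
> If the loop finishes, output $x_T$.

The critic is given a query budget $k$, an accuracy $\xi\in(0,1]$ and a confidence parameter $\beta\in(0,1)$. Set
$$r=\Big\lceil\log_2\frac{16}{\xi}\Big\rceil,\quad M=kr,\quad m=\lceil\log_2M\rceil+2,\quad\gamma=\frac{\xi}{4m},\quad\ell=\log\frac{10^5mM}{\gamma\beta}.$$
It stores $m$ independent buffers of $B$ samples each, with empirical measures $P_1,\dots,P_m$. Buffer $j$ carries a function $g_j:\mathcal Z\to\mathbb R$ and gives the weighted estimate
$$\mu_j(q)=P_j\big[w(g_j)\,q\big],\qquad w(u)=1+\max\{-1,\min\{u,1\}\}\in[0,2].$$
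The data are read only through tests
$$\mathrm{Test}(v)=\mathbf 1\{v+s\Lambda>0\},$$
where $\Lambda$ is a fresh standard logistic variable. For $s>0$, the outcome has log-odds $v/s$.

> **Algorithm 2: Replay critic**
>
> Set $W=0$, and set $g_j=0$ and $c_j=0$ for every $j$. Repeat the following *round*, where $q$ is the pending query.
>
> 1. For $j=1,\dots,m-1$ and $\sigma=+1,-1$, in this order, run $\mathrm{Test}\big(\sigma(\mu_j(q)-\mu_{j+1}(q))-2\gamma\big)$. Stop testing at the first outcome $1$.
> 2. **Correction at level $j$.** If test $(j,\sigma)$ returned $1$, set
> $$g_j\leftarrow g_j-\gamma\sigma q,\qquad g_{j+1}\leftarrow g_{j+1}+\tfrac12\gamma\sigma q,\qquad W\leftarrow W+2^j.$$
> Increment $c_j$ and $c_{j+1}$. If $W>M$, halt and report failure.
> 3. **Answer.** If every test returned $0$, bisect $[-2,2]$ a total of $r$ times, keeping the upper half exactly when $\mathrm{Test}(\mu_1(q)-\text{midpoint})=1$. Return the midpoint of the final interval, increment $c_1$, and move to the next query.
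> 4. **Reset.** If some counter $c_j$ equals $H$, take the largest such $j$ and set $g_i=0$ and $c_i=0$ for all $i\le j$.

We use two parameter settings. The second is for analysts with at most $e^D$ states, where $D\ge1$.

| Mode | $s$ | $H$ | Buffer size |
|---|---|---|---|
| Noisy | $\gamma/\ell$ | $\infty$ | $B\ge200\ell\sqrt m/\gamma^2+20\ell^2\sqrt M/\gamma$ |
| Noiseless | $0$ | $\lceil D\rceil$ | $B\ge500\ell(1+\gamma H)/\gamma^2$ |

An implementation stores $g_j$ only at the points of buffer $j$. A reset changes weights and draws no new data.

## 5 Theoretical Analysis: Sample Complexity

### 5.1 Assumptions

**Assumption 1.** Every $f(\cdot,z)$ is differentiable, and $\|\nabla f(x,z)\|\le G$ for all $x,z$.

This gives $\nabla F=\mathbb E\nabla f$ by dominated convergence. Our proofs use boundedness of the gradients, which is stronger than bounded variance.

**Assumption 2.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

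**Assumption 3.** Every $\nabla f(\cdot,z)$ is $L$-Lipschitz.

Assumptions 1–3 are the setting of Arora et al. (2023). Assumption 3 is used only where stated.

We reduce vector means to scalar means with the following result, as in Feldman et al. (2017).

**Lemma 1** (Kashin, 1977; Lyubarskii & Vershynin, 2010). *There is an absolute constant $K\ge1$ with the following property. For every $d$, there is a matrix $U\in\mathbb R^{d\times2d}$ with orthonormal rows such that every $v$ in the unit ball can be written as*
$$v=\frac K{\sqrt{2d}}\,U\,y(v),\qquad y(v)\in[-1,1]^{2d}.$$

We take $y(v)$ to be the representation of least Euclidean norm, which is measurable in $v$.

### 5.2 Main Result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le\min\{G/8,\,L\Delta/G\}$.*

*(a) With probability at least $1-\delta$, Algorithm 1 outputs $x$ with $\|\nabla F(x)\|\le\epsilon$ using*
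$$n=\tilde{\mathcal O}\left(\frac{G^2}{\epsilon^2}+\min\left\{\frac{Gd}{\epsilon},\ \frac{G\sqrt{dL\Delta}}{\epsilon^2}\right\}\right)\text{ samples.}$$

*(b) If Assumption 3 also holds, the same guarantee is achieved with*
$$n=\tilde{\mathcal O}\left(\frac{G^2}{\epsilon^2}+\frac{\sqrt{dGL\Delta}}{\epsilon^{3/2}}\right).$$

*(c) In every dimension, a learner that succeeds with probability $3/4$ on all problems satisfying Assumptions 1–3 needs $n\ge G^2/(96\epsilon^2)$.*

*In particular, the sample complexity is $\tilde\Theta(G^2/\epsilon^2)$ for all $d\le G/\epsilon$, with or without Assumption 3.*

Part (c) is a known bound (Foster et al., 2019; Arora et al., 2023), included for completeness. For fixed $G,L,\Delta$, parts (a) and (b) give the rates
$$\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\min\Big\{\frac dn,\frac{d^{1/4}}{\sqrt n}\Big\}\Big)\qquad\text{and}\qquad\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\frac{d^{1/3}}{n^{2/3}}\Big).$$
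These meet the one-pass rates $n^{-1/4}$ and $n^{-1/3}$ at $d=n$.

The upper bounds rest on the following guarantee for the critic.

**Theorem 2.** *Consider an analyst that asks at most $k$ queries. Using $\lceil\log_2(2/\delta)\rceil$ copies of Algorithm 2, all queries can be answered to within $\xi$, with probability at least $1-\delta$, from*

*(a) $\tilde{\mathcal O}(\xi^{-2}+\sqrt k/\xi)$ samples in general;*

*(b) $\tilde{\mathcal O}(\xi^{-2}+D/\xi)$ samples if the analyst has at most $e^D$ states.*

Part (a) matches the fingerprinting lower bound, combined with the cost of a single query, up to logarithms. In the next two statements, problem constants are suppressed.

**Corollary 1** (Gradient domination). *Suppose Assumptions 1 and 2 hold, and that $\lambda(F(x)-\inf F)\le\|\nabla F(x)\|$ whenever $F(x)\le F(0)$, for some $\lambda>0$. Then, with a suitable tolerance and horizon, the last iterate satisfies $F(x)-\inf F\le\epsilon$ with probability $1-\delta$ using*
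$$\tilde{\mathcal O}\big(\epsilon^{-2}+\min\{d\epsilon^{-1},\sqrt d\,\epsilon^{-3/2}\}\big)\text{ samples.}$$

Giving the same actor a fresh batch at each step costs $\tilde{\mathcal O}(\epsilon^{-3})$.

**Corollary 2** (Privacy). *Under Assumptions 1–3, for $\epsilon_p,\delta_p\in(0,1]$, there is an $(\epsilon_p,\delta_p)$-differentially private algorithm that, with probability $1-\delta$, attains*
$$\|\nabla F(x)\|=\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\epsilon_p}\Big)^{2/3}\Big).$$

This improves both terms of the population rate $n^{-1/3}+(\sqrt d/(n\epsilon_p))^{1/2}$ of Arora et al. (2023).

## 6 Proof Sketch of Theorem 1

We first bound the number of actor steps, assuming an accurate critic. We then show that the critic stays accurate on reused data.

**Bounding the Number of Actor Steps.** If every gradient estimate has error at most $\epsilon/8$, each step lowers $F$ by order $\epsilon^2/L$. The actor therefore asks $\mathcal O(dT)$ scalar queries and has $\tilde{\mathcal O}(d)$ bits of state. Under Assumption 3, most estimates can be obtained from small gradient differences, which need less relative accuracy.

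**Bounding the Critic's Error.** The error of an answer $a$ splits as
$$a-Pq=\underbrace{a-\mu_1(q)}_{\text{readout}}+\underbrace{\mu_1(q)-\mu_m(q)}_{\text{disagreement}}+\underbrace{\mu_m(q)-Pq}_{\text{sampling}}.$$
The tests control the first two terms. Unless the critic fails, buffer $m$ never causes a correction, so it acts as an untouched holdout. This controls the third term. It remains to show that failure is unlikely.

**Definition 1** (Overfitting error). Let $h(u)=\max_{|a|\le1}(au-a^2/2)$ be the Huber function, and let $\varphi(u)=u+h(u)$, so that $\varphi'=w$. Define
$$\mathcal E_j(g)=Pg-P_j\varphi(g).$$

This is the generalization gap of $g$ on buffer $j$, less a penalty for the size of $g$.

**Definition 2** (Potential). The resets of buffer $j$ divide the run into its *epochs*. The *terminal function* of an epoch is $g_j$ just before the reset that ends it, or at the end of the run. Define
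$$\Phi=\sum_{j=1}^m2^j\sum_{\text{epochs of }j}\mathcal E_j(\text{terminal function}).$$

A correction at level $j$ raises $\Phi$ by order $2^j\gamma^2$, because the unknown mean $Pq$ cancels between the two buffers. Many corrections therefore certify substantial overfitting.

Conversely, a buffer can be overfitted only through the corrections and answers that involve it. With our buffer sizes, each of these contributes only a small fraction of $\gamma^2$. The noisy mode obtains this from stability, and the noiseless mode from a counting argument. Comparing the two bounds shows that $W$ is unlikely to exceed $M$.

## 7 Conclusions

For Lipschitz losses with a smooth risk, nonconvex stationary points can be learned at the minimax rate $\tilde\Theta(n^{-1/2})$ up to dimension $\sqrt n$. For $\sqrt n\ll d\ll n$ we improve the earlier upper bounds, but we do not prove that our dimension-dependent terms are necessary. Our analysis concerns independent samples from a fixed distribution, and we have not optimized its logarithmic factors.

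## Impact Statement

This work is theoretical. It may inform training methods for settings where data are scarce or sensitive.

# Appendix

## A Supplementary Lemmas

**Lemma 2.** *For all $u,v\in\mathbb R$ and $\rho\ge0$:*

1. $\varphi(u+v)\le\varphi(u)+w(u)v+v^2/2$.
2. $\rho u-\varphi(u)\le(\rho-1)^2/2+|u|(\rho-2)_+$.
3. $\varphi(u)\ge-1/2$, *and* $\varphi(u)^2\le8(1+A)h(u)$ *whenever* $|u|\le A$.

*Proof.* Part 1 holds because $\varphi'=w$ is $1$-Lipschitz. The other parts use $h(u)\ge au-a^2/2$ for $|a|\le1$.

Taking $a=\min\{\rho-1,1\}$ gives $\rho u-\varphi(u)\le(\rho-1-a)u+a^2/2$, which implies part 2.

Taking $a=-1$ gives $\varphi\ge-1/2$. Taking $a=u/(1+A)$ gives $h(u)\ge u^2/(2(1+A))$. Since $|\varphi(u)|\le2|u|$, part 3 follows. ∎

**Lemma 3.** *Let $Y$ be Bernoulli with mean $p\in(0,1)$. Consider a second Bernoulli law whose log-odds differ by $u$, where $|u|\le\kappa$, and let $R(Y)$ be its likelihood ratio with respect to the first. If $\alpha\ge1$ and $\alpha\kappa\le1/2$, then*
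$$\mathbb E\big[R(Y)^\alpha e^{-\alpha^2\kappa^2Y}\big]\le1.$$

*Proof.* We have $R(Y)=e^{uY}/(1+p(e^u-1))$, so the expectation equals
$$\frac{1-p+p\,e^{\alpha u-\alpha^2\kappa^2}}{(1+p(e^u-1))^\alpha}.$$
Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, the numerator is at most $1+p\alpha u$. By Bernoulli's inequality and $e^u-1\ge u$, the denominator is at least $1+p\alpha u>0$. ∎

The next lemma is an offset inequality in the style of Liang et al. (2015).

**Lemma 4.** *For a fixed function $g$ with $|g|\le A$ and any $t>0$,*
$$\Pr\big(\mathcal E_j(g)>8(1+A)t/B\big)\le e^{-t}.$$

*Proof.* Let $\theta=1/(8(1+A))$. Using $e^v\le1+v+v^2$ for $v\le1$ and Lemma 2(3),
$$Pe^{-\theta\varphi(g)}\le1-\theta Pg-\theta Ph(g)+\theta^2P[\varphi(g)^2]\le1-\theta Pg\le e^{-\theta Pg}.$$
Independence gives $\mathbb Ee^{\theta B\mathcal E_j(g)}\le1$. Apply Markov's inequality. ∎

## B Supporting Lemmas

We first record deterministic bounds for Algorithm 2. We have $M\ge4$ and $M<2^{m-1}\le4M$. Each correction adds between $2$ and $2^{m-1}$ to $W$, and the run halts once $W>M$. Consequently,
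$$W\le5M,\quad\#\text{corrections}\le M,\quad\#\text{rounds}\le2M,\quad\#\text{tests}\le5mM,\quad|g_j|\le\gamma M.\tag{1}$$

Let $\mathcal G$ be the event that $|s\Lambda|\le\gamma$ in every test. It always holds in noiseless mode. In noisy mode, $\Pr(|\Lambda|>\ell)\le2e^{-\ell}$ gives
$$\Pr(\mathcal G^c)\le10mMe^{-\ell}=10^{-4}\gamma\beta.\tag{2}$$

The following lemmas are proved in Appendix D.

**Lemma 5** (Actor progress). *Suppose $\|v_t-\nabla F(x_t)\|\le\epsilon/8$. If the actor stops at time $t$, then $\|\nabla F(x_t)\|\le\epsilon$. Otherwise,*
$$F(x_t)-F(x_{t+1})\ge\frac\eta4\|\nabla F(x_t)\|\ge\frac{3\epsilon^2}{64L}.$$

**Lemma 6** (Accuracy). *In either mode, with probability at least $1-\beta$, every answer returned by Algorithm 2 is within $\xi$ of the mean of its query.*

**Lemma 7** (Corrections certify overfitting). *On $\mathcal G$ we have $\Phi\ge\gamma^2W/4$. On every run, $\Phi\ge-25\gamma M$.*

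The *transcript* of a run is the string of all its test outcomes.

**Lemma 8** (Stability). *In noisy mode, let $\kappa=4\ell/(B\gamma)$. Fix datasets $S,S'$ that differ in one record of buffer $j$. Let $\rho$ be the likelihood ratio of the transcript under $S'$ with respect to $S$. For $\alpha\ge1$ with $\alpha\kappa\le1/2$,*
$$\mathbb E_S\,\rho^\alpha\le\exp\big(10\,\alpha^2\kappa^2M\,2^{-j}\big),$$
*where $\mathbb E_S$ averages over transcripts generated from $S$.*

**Lemma 9** (Noisy mode). *Against any analyst asking at most $k$ queries, the noisy mode fails with probability at most $1/2$.*

**Lemma 10** (Noiseless mode). *Against any such analyst with at most $e^D$ states, the noiseless mode fails with probability at most $1/2$.*

## C Proofs of the Main Results

### Proof of Theorem 2

Prepare $J=\lceil\log_2(2/\delta)\rceil$ independent copies of the critic, each with $\beta=\delta/(2J)$. When a copy fails, pass the pending query to the next one.

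Conditionally on the past, each new copy faces a fixed analyst with the same bounds on queries and states. By Lemma 9 or 10, all copies fail with probability at most $2^{-J}\le\delta/2$. By Lemma 6, some returned answer is inaccurate with probability at most $J\beta=\delta/2$.

The total sample size is $JmB$. Since $J,m,r,\ell$ are logarithmic, the two choices of $B$ give (a) and (b). ∎

### Proof of Theorem 1

**Vector queries.** Let $V:\mathcal Z\to\mathbb R^d$ satisfy $\|V\|\le A$. Ask for the means of the $2d$ coordinates of $y(V(z)/A)$, and let $\hat y$ be the vector of answers. If each answer has error at most $\xi$, Lemma 1 gives
$$\Big\|\frac{AK}{\sqrt{2d}}U\hat y-\mathbb EV\Big\|\le AK\xi.\tag{3}$$

**Part (a).** At time $t$, use (3) with $V=\nabla f(x_t,\cdot)$, $A=G$ and $\xi=\epsilon/(8KG)$. There are at most $k=2dT$ scalar queries.

If all answers are accurate, Lemma 5 applies at every step. Since $3T\epsilon^2/(64L)>\Delta$, the actor stops within $T$ iterations, at an $\epsilon$-stationary point.

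Rounding moves a point by at most $\eta/8$, so each step has length at most $9\eta/8$. The iterates therefore lie in a fixed set of at most $(9T\sqrt d+1)^d$ lattice points. The analyst's state consists of $t$, $x_t$, and the answers already received in iteration $t$. Each answer has at most $2^r$ possible values. We may thus take $D=\mathcal O(d\log(dT/\xi))$.

Choosing the cheaper part of Theorem 2 gives
$$n=\tilde{\mathcal O}\Big(\frac{G^2}{\epsilon^2}+\frac G\epsilon\min\{d,\sqrt{dT}\}\Big).\tag{4}$$
Substituting $T=\mathcal O(L\Delta/\epsilon^2)$ proves (a).

**Part (b).** Let $I=\lceil\log_2(G/\epsilon)\rceil$. The condition $\epsilon\le L\Delta/G$ ensures $2^I\le T$. Use independent critics from Theorem 2(a), indexed by $i=0,\dots,I$, with failure probabilities $\delta/(I+1)$ and
$$\xi_i=\frac1{8K(I+1)2^i},\qquad k_i=2d\lceil T/2^i\rceil.$$
Form $v_t$ as follows.

- If $2^I$ divides $t$, including $t=0$, use critic $I$ to estimate the mean of $\nabla f(x_t,z)$. This vector has norm at most $G\le2^I\epsilon$.
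- Otherwise, let $2^i$ be the largest power of two dividing $t$. Use critic $i$ to estimate the mean of $\nabla f(x_t,z)-\nabla f(x_{t-2^i},z)$, and add the result to $v_{t-2^i}$. By Assumption 3, this difference has norm at most $L2^i\cdot9\eta/8\le2^i\epsilon$.

In both cases, apply (3) with $A=2^i\epsilon$, where $i$ is the index of the critic used. Stop the run if any critic exhausts its copies.

Critic $i$ receives at most $k_i$ queries. Once the data and noise of the other critics are fixed, it faces a deterministic analyst. By Theorem 2 and a union bound, with probability at least $1-\delta$ every vector estimate has error at most $\epsilon/(8(I+1))$.

Each $v_t$ is a sum of at most $I+1$ such estimates, because the recursion removes one nonzero binary digit of $t$ at a time. Its error is at most $\epsilon/8$, so the actor succeeds as in (a). The sample size is
$$\sum_{i=0}^I\tilde{\mathcal O}\Big(4^i+2^i\sqrt{dT/2^i}\Big)=\tilde{\mathcal O}\Big(\frac{G^2}{\epsilon^2}+\sqrt{\frac{dTG}\epsilon}\Big),$$
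which proves (b).

**Part (c).** Let $z\in\{-1,1\}$ have mean $\pm4\epsilon/G$. Writing $x^{(1)}$ for the first coordinate, set
$$f(x,z)=\tfrac G2\,z\,x^{(1)}+\psi(x^{(1)}),\qquad\psi'(u)=\max\{-G/2,\min\{Lu,G/2\}\}.$$
Both problems have initial gap $2\epsilon^2/L\le\Delta$, and they satisfy Assumptions 1–3.

The first partial derivatives of their risks are $\psi'(x^{(1)})\pm2\epsilon$, so no point is $\epsilon$-stationary for both. Success with probability $3/4$ on both forces the two sample laws to have total variation distance at least $1/2$.

With $a=4\epsilon/G\le1/2$, the relative entropy per sample is $a\log\frac{1+a}{1-a}\le3a^2$. Pinsker's inequality gives $48n\epsilon^2/G^2\ge1/2$. ∎

### Proof of Corollary 1

We may assume $\epsilon<\Delta$. Run the construction of part (a) with tolerance $\lambda\epsilon$. By Lemma 5, the iterates stay in the initial sublevel set.

Each step multiplies $F-\inf F$ by at most $1-\lambda^2\epsilon/(16L)$. The gap is therefore at most $\epsilon$ after $\lceil16L(\lambda^2\epsilon)^{-1}\log(\Delta/\epsilon)\rceil$ steps. Each step also lowers the gap by at least $3\lambda^2\epsilon^2/(64L)$, so the actor stops within $\lceil22L/(\lambda^2\epsilon)\rceil$ further iterations.

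At the last iterate, $\|\nabla F\|\le\lambda\epsilon$, so the gap is at most $\epsilon$. Apply (4) with tolerance $\lambda\epsilon$ and horizon $T=\tilde{\mathcal O}(1/\epsilon)$. ∎

### Proof of Corollary 2

Let $\alpha=1+\log(e/\delta_p)/\epsilon_p$. In the construction of part (b), also require $B\ge9\alpha\ell\sqrt M/\gamma$ in every copy of every critic. Then $5\alpha^2\kappa^2M\le1$, and in particular $\alpha\kappa\le1/2$.

A changed record belongs to a single copy. Fix the data and noise of all other copies. The final output is then a function of that copy's transcript. By Lemma 8, every set $\mathcal A$ of transcripts satisfies
$$\Pr\nolimits_{S'}(\mathcal A)\le e^{\epsilon_p}\Pr\nolimits_S(\mathcal A)+e^{-(\alpha-1)\epsilon_p}\mathbb E_S\rho^\alpha\le e^{\epsilon_p}\Pr\nolimits_S(\mathcal A)+\delta_p.$$
Averaging over the fixed noise proves privacy. The sample size becomes $\tilde{\mathcal O}(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}/\epsilon_p)$. Solving for $\epsilon$ gives the claim. ∎

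## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 5

The stopping case follows from the triangle inequality. Otherwise, $a:=\|\nabla F(x_t)\|>3\epsilon/4$, and
$$\Big\langle\nabla F(x_t),\frac{v_t}{\|v_t\|}\Big\rangle\ge\|v_t\|-\frac\epsilon8\ge a-\frac\epsilon4\ge\frac{2a}3.$$
The rounding error is at most $\eta/8$, and $L\eta=\epsilon/4\le a/3$. Smoothness gives
$$F(x_t)-F(x_{t+1})\ge\frac{2\eta a}3-\frac{\eta a}8-\frac L2\Big(\frac{9\eta}8\Big)^2\ge\eta a\Big(\frac23-\frac18-\frac{27}{128}\Big)\ge\frac{\eta a}4.$$
Finally, $\eta a/4\ge3\epsilon^2/(64L)$. ∎

### D.2 Proof of Lemma 6

Consider an auxiliary run, with the same data and noise, in which every test at level $m-1$ is forced to return $0$. This run never reads buffer $m$, so its queries are independent of that buffer. By Hoeffding's inequality, all of them satisfy $|P_mq-Pq|\le\gamma$, except with probability $2ke^{-B\gamma^2/2}\le\beta/2$.

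The real run agrees with the auxiliary run until its first correction at level $m-1$. That correction causes immediate failure, because $2^{m-1}>M$. Thus every query answered in the real run occurs in the auxiliary run, and $g_m=0$ when it is answered. In particular, $\mu_m(q)=P_mq$.

Now assume $\mathcal G$. In an answering round, all tests in step 1 returned $0$, so $|\mu_j(q)-\mu_{j+1}(q)|\le3\gamma$ for every $j$. During bisection, $\mu_1(q)$ remains within $\gamma$ of the current interval. The final interval has length at most $\xi/4$. The answer $a$ therefore satisfies
$$|a-Pq|\le(\xi/8+\gamma)+3(m-1)\gamma+\gamma\le\xi.$$
Together with (2), this proves the lemma. ∎

### D.3 Proof of Lemma 7

Consider a correction $(j,\sigma)$, with estimates evaluated just before it. By Lemma 2(1), $\mathcal E_j(g_j)$ increases by at least
$$\gamma\sigma\big(\mu_j(q)-Pq\big)-\gamma^2/2,$$
and $\mathcal E_{j+1}(g_{j+1})$ increases by at least
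$$\tfrac12\gamma\sigma\big(Pq-\mu_{j+1}(q)\big)-\gamma^2/8.$$
Weight these by $2^j$ and $2^{j+1}$ and add. The terms in $Pq$ cancel, leaving
$$2^j\Big[\gamma\sigma\big(\mu_j(q)-\mu_{j+1}(q)\big)-\tfrac34\gamma^2\Big].\tag{5}$$

Every epoch starts from $g_j=0$, and $\mathcal E_j(0)=0$. By telescoping, $\Phi$ is at least the sum of (5) over all corrections.

On $\mathcal G$, a correction implies $\sigma(\mu_j(q)-\mu_{j+1}(q))>\gamma$. Then (5) is at least $2^j\gamma^2/4$, which gives the first claim. In general, $|\mu_i(q)|\le2$, so (5) is at least $-5\gamma2^j$. The second claim follows from $W\le5M$. ∎

### D.4 Proof of Lemma 8

A prefix of the transcript determines all earlier answers, the pending query, every function $g_i$, and which test comes next. It also determines whether the run has ended. Both outcomes of each test have positive probability, so the two transcript laws have the same finite support.

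Fix a prefix. If the next test does not read buffer $j$, its likelihood ratio is $1$. If it does, its argument changes by at most $4/B$, because $|w(g_j)q|\le2$. Its log-odds then change by at most $4/(Bs)=\kappa$.

Let $N$ count the tests that read buffer $j$ and return $1$. Applying Lemma 3 conditionally at each test gives
$$\mathbb E_S\big[\rho^\alpha e^{-\alpha^2\kappa^2N}\big]\le1.$$

For $j\ge2$, each counted test adds at least $2^{j-1}$ to $W\le5M$, so $N\le10M2^{-j}$. For $j=1$, there are at most $M$ corrections and $M$ bisection tests, so the same bound holds. The lemma follows. ∎

### D.5 Proof of Lemma 9

There are no resets in noisy mode, so $\Phi=\sum_j2^j\mathcal E_j(g_j)$ for the final functions $g_j$. The choice of $B$ gives
$$\kappa\le\frac\gamma{50\sqrt m},\qquad5(2\ell)^2\kappa^2M\le1.\tag{6}$$
Thus Lemma 8 applies with $\alpha=2$ and with $\alpha=2\ell$, and in both cases its exponent is at most $1$. Using $\mathbb E_S\rho=1$ and $e^t-1\le2t$ on $[0,1]$, we get
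$$\mathbb E_S(\rho-1)^2\le80\kappa^2M2^{-j},\qquad\mathbb E_S(\rho-2)_+\le2^{1-2\ell}\,\mathbb E_S\rho^{2\ell}\le6e^{-\ell}.\tag{7}$$

Let $z$ be the record in a fixed position of buffer $j$. Let $S'$ replace it by an independent sample $z'$. Write $g_j^S$ for the final function obtained from $S$; it is determined by the transcript. Exchanging $z$ with $z'$ and then changing measure gives
$$\mathbb E\,Pg_j^S=\mathbb E\,g_j^S(z')=\mathbb E\,g_j^{S'}(z)=\mathbb E\big[\rho\,g_j^S(z)\big].$$
Subtract $\mathbb E\varphi(g_j^S(z))$, apply Lemma 2(2) with $|g_j|\le\gamma M$, and average over the positions in the buffer. By (7),
$$\mathbb E\,\mathcal E_j(g_j)\le40\kappa^2M2^{-j}+6\gamma Me^{-\ell}.$$
Since $\sum_j2^j\le16M$, (6) and the definition of $\ell$ give
$$\mathbb E\Phi\le40m\kappa^2M+96\gamma M^2e^{-\ell}\le0.017\,\gamma^2M.$$

Failure means $W>M$. Lemma 7 and (2) therefore give
$$\mathbb E\Phi\ge\tfrac14\gamma^2M\,\Pr(\text{failure}\cap\mathcal G)-0.0025\,\gamma^2M.$$
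Hence $\Pr(\text{failure})\le0.078+\Pr(\mathcal G^c)<1/2$. ∎

### D.6 Proof of Lemma 10

Say that a round *touches* buffer $j$ if it increments $c_j$. An epoch of buffer $j$ contains at most $H$ such rounds, so its terminal function is bounded by $\gamma H$.

**Step 1: encoding an epoch.** Fix $j$ and condition on buffers $1,\dots,j-1$. Call a round *visible* if it is an answer or a correction at a level at most $j$. Any other round leaves the analyst's state unchanged. It also leaves $g_i$ and $c_i$ unchanged for all $i\le j$, unless it causes a reset that ends the epoch.

Encode an epoch with $c\ge1$ touching rounds by:

- the analyst's state at its start, omitted for the first epoch;
- for each touching round, its position among the visible rounds of the epoch, together with its level and sign or, when $j=1$ and the round is an answer, the answer.

This determines the terminal function without access to buffers $j,\dots,m$. To see this, start with $g_i=0$ and $c_i=0$ for all $i\le j$, as holds at the start of every epoch of $j$. Reproduce the visible rounds in order, taking each listed round from the encoding.

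For $j=1$, all visible rounds are listed. For $j\ge2$, an unlisted visible round is either a correction at a level at most $j-2$ or an answer. The tests are deterministic and run in increasing order of level. So this round is the first correction triggered at levels $1,\dots,j-2$ if there is one, and otherwise it is the answer computed from buffer $1$. Both cases use only the conditioned buffers.

Resets below $j$ are determined by the reproduced counters. After the last listed round, $g_j$ no longer changes within the epoch.

By (1), each listed round has at most $2M\cdot64/\xi\le e^\ell$ descriptions. There are thus at most $e^{c\ell}$ candidate terminal functions for a first epoch and $e^{D+c\ell}$ for a later one. These candidate sets are independent of buffer $j$.

**Step 2: bounding all epochs.** Apply Lemma 4 to every candidate with $c\le H$. Except with probability $2m\sum_{c\ge1}e^{-c\ell}<1/2$, every epoch of every buffer satisfies
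$$\mathcal E_j(\text{terminal function})\le\frac{8(1+\gamma H)}B\Big(D\,\mathbf 1\{\text{not the first epoch}\}+2c\ell\Big).\tag{8}$$
For $c=0$, the terminal function is zero and (8) holds automatically.

**Step 3: summing over epochs.** Let $N_j$ be the total number of rounds touching buffer $j$, and let $R_j$ be its number of resets. A correction at level $j$ touches buffers $j$ and $j+1$, and an answer touches buffer $1$. Therefore
$$\sum_j2^jN_j\le3W+2k.$$
Each reset of buffer $j$ is caused by some counter $c_i$ with $i\ge j$ reaching $H$. Thus $R_j\le\sum_{i\ge j}N_i/H$, and
$$\sum_j2^jR_j\le\frac2H(3W+2k).$$
Summing (8) and using $D\le H$ gives
$$\Phi\le\frac{8(1+\gamma H)}B(2+2\ell)(3W+2k).$$

If the critic fails, then $W>M\ge k$. Since $\ell\ge2$, this would imply
$$\Phi\le\frac{120\,\ell(1+\gamma H)}B\,W\le0.24\,\gamma^2W,$$
contradicting Lemma 7. So the critic does not fail when (8) holds. ∎
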